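# An $N^{5/3}$ Inclusion Test for Single-Occurrence DTDs, with Matching Conditional and Monotone Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schema-guided query induction relies on testing whether the language of a stepwise tree automaton $A$ is included in that of a deterministic DTD $D$ over $\Sigma$. The known bound is $O(|A|\,|\Sigma|\,|D|)$. We show how far it can be improved.

If no label is repeated within a content model, we decide inclusion in time $O(|A|\min(|\Sigma|,|D|^{2/3})+|D|)$, which is $O(N^{5/3})$ on inputs of size $N$. The exponent $5/3$ is optimal under the directed $k$-Cycle Hypothesis. Without any hypothesis, it is the exact exponent for monotone programs of polynomial height, a model that extends ground Datalog. For arbitrary deterministic DTDs we obtain $O(|A|\,|D|)$. Under the Orthogonal Vectors Hypothesis this admits no polynomial improvement, even if a label occurs at most twice per content model.

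## Introduction

An XML schema says which documents may occur, and a tree automaton can say which documents a query applies to. Schema-guided query induction [Champavère, 2010] compares the two. The learner generalizes a stepwise tree automaton $A$ by merging states, and keeps it consistent with a DTD $D$ by checking $L(A)\subseteq L(D)$. For deterministic DTDs this takes time $O(|A|\,|\Sigma|\,|D|)$ [Champavère et al., 2009].

We know of no better published bound for this problem. The closest results are the following.

- Schema inclusion has been classified up to polynomial time for many classes of content models [Martens et al., 2009].
- The alphabet factor has been removed for testing determinism of an expression and for matching a word against it [Groz & Maneth, 2017].
- For restricted expressions with interleaving and counting, there is an inclusion test that is typically linear and quadratic in the worst case [Colazzo et al., 2013].
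- Matching against nondeterministic expressions conditionally requires almost quadratic time [Backurs & Indyk, 2016].

### Motivations

Most content models in practice are *single-occurrence*, meaning that they mention each label at most once [Bex et al., 2006]. One might hope for a linear inclusion test in this case, and we give one for a single content model. A stepwise automaton, however, can use the same states below many parent labels, and state merging creates such sharing. We determine what it costs.

### Contributions

- **Algorithms (Theorem 1).** Inclusion takes time $O(|A|\min(|\Sigma|,|D|^{2/3})+|D|)$ for single-occurrence DTDs and $O(|A|\,|D|)$ for deterministic DTDs.
- **Conditional lower bounds (Theorem 2).** Neither bound admits a polynomial improvement. For the first we assume the $k$-Cycle Hypothesis. For the second we assume the Orthogonal Vectors Hypothesis, and two occurrences per content model suffice. The hard automata are deterministic and accept only trees of height two.
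- **An unconditional bound (Theorem 3).** We consider monotone programs of polynomial height that receive rules of $A$ as inputs and signal inclusion failure. For single-occurrence DTDs, their worst-case size lies between $\Omega(N^{5/3}/\log^5N)$ and $O(N^{5/3}\log N)$. The lower bound covers recursive ground Datalog programs.

### Outline

Sections 1 and 2 describe schemas and automata by their pairs of adjacent siblings. Section 3 gives the algorithms. Section 4 constructs hard instances, from which Sections 5 and 6 derive the lower bounds.

## 1. Schemas and Follow Relations

Trees are finite, ordered and unranked. Algorithms run on a word RAM, with labels and states numbered consecutively.

### Deterministic and Single-Occurrence DTDs

Expressions are built from letters and $\epsilon$ by $u+v$, $u\cdot v$ and $u^+$. We abbreviate $u+\epsilon$ by $u^?$ and $u^++\epsilon$ by $u^*$. The size $|e|$ is the number of nodes of the syntax tree of $e$.

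A DTD $D$ consists of a root label and a content model $e_a$ for each $a\in\Sigma$. A tree is valid if it has that root label and the children of each $a$-node spell a word of $L(e_a)$. We put $|D|=\sum_a|e_a|$, so that $|\Sigma|\le|D|$.

A *position* is an occurrence of a letter in an expression. For a subexpression $u$, let $\mathrm{First}(u)$ and $\mathrm{Last}(u)$ be the positions that can begin and end a word of $u$. These sets are *hereditary*: a position of $\mathrm{Last}(u)$ that lies in a subexpression $v$ of $u$ belongs to $\mathrm{Last}(v)$, and likewise for $\mathrm{First}$.

A position $\pi'$ *follows* $\pi$ if one of two conditions holds:

- **(C)** $\pi\in\mathrm{Last}(u)$ and $\pi'\in\mathrm{First}(v)$ for a subexpression $u\cdot v$;
- **(I)** $\pi\in\mathrm{Last}(u)$ and $\pi'\in\mathrm{First}(u)$ for a subexpression $u^+$.

We then write $\pi'\in\mathrm{Fol}(\pi)$ and $\pi\in\mathrm{Pre}(\pi')$.

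Let $\bar e={\triangleright}\cdot e\cdot{\triangleleft}$, with two fresh markers. By the Glushkov construction, $L(\bar e)$ consists of the words spelled by sequences of positions from $\triangleright$ to $\triangleleft$ in which each position follows the previous one [Berry & Sethi, 1986].

**Definition.** An expression $e$ is *deterministic* if no set $\mathrm{Fol}(\pi)$ of $\bar e$ contains two positions with the same letter. It is *single-occurrence* (*two-occurrence*) if each letter occurs in it at most once (twice). A DTD has one of these properties if all its content models do.

Single-occurrence DTDs are deterministic. A label may appear in many of their content models, as in

$$\mathit{book}\to\mathit{title}\cdot(\mathit{author}^++\mathit{editor})\cdot\mathit{year}^?,\qquad \mathit{report}\to\mathit{author}^*\cdot\mathit{title}.$$

### Follow Sets as Disjoint Unions

Our first lemma is a variant of the star normal form of [Brüggemann-Klein, 1993].

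**Lemma 1.** *For any expression $e$, one can build in time $O(|e|)$ a circuit of binary disjoint unions that computes all sets $\mathrm{Fol}(\pi)$ and $\mathrm{Pre}(\pi)$ from singletons and $\emptyset$.*

*Proof.* Write $[\varphi]S$ for $S$ if $\varphi$ holds and for $\emptyset$ otherwise. Let $\mathrm{null}(u)$ mean $\epsilon\in L(u)$. The sets $\mathrm{First}(u)$ are obtained bottom-up by disjoint unions.

By (C) and (I), we have $\mathrm{Fol}(\pi)=O(\pi)$, where $O(e)=\emptyset$ and:

- if $w=u+v$, then $O(u)=O(v)=O(w)$;
- if $w=u\cdot v$, then $O(u)=\mathrm{First}(v)\cup[\mathrm{null}(v)]O(w)$ and $O(v)=O(w)$;
- if $w=u^+$, then $O(u)=\mathrm{First}(u)\cup O(w)$.

We claim that $O(u)=E(u)\sqcup[\lambda(u)]\mathrm{First}(u)$ for a truth value $\lambda(u)$ and a set $E(u)$ of positions outside $u$. At the root, take false and $\emptyset$. Substituting in the recursion gives the following values, with the second operand of a union treated symmetrically.

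| $w$ | operand | $\lambda$ | $E$ |
|---|---|---|---|
| $u+v$ | $u$ | $\lambda(w)$ | $E(w)\sqcup[\lambda(w)]\mathrm{First}(v)$ |
| $u\cdot v$ | $u$ | $\lambda(w)\wedge\mathrm{null}(v)$ | $\mathrm{First}(v)\sqcup[\mathrm{null}(v)]E(w)$ |
| $u\cdot v$ | $v$ | $\lambda(w)\wedge\mathrm{null}(u)$ | $E(w)\sqcup[\lambda(w)]\mathrm{First}(u)$ |
| $u^+$ | $u$ | true | $E(w)$ |

The unions are disjoint because $E(w)$ lies outside $w$. For $\mathrm{Pre}$, use the mirror expression. ∎

### Six Comparisons

In a single-occurrence expression we identify positions with letters, and view $\mathrm{Fol}$ as a set of pairs of letters. Membership in this set can be tested through lowest common ancestors [Groz & Maneth, 2017]. We need a test that extends to whole sets of letters.

**Lemma 2.** *Let $e$ be single-occurrence with $\ell$ letters. In time $O(|e|)$ one can assign vectors $x(b),y(b)\in\{0,\dots,\ell+1\}^6$ to its letters so that*

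$$(b,c)\in\mathrm{Fol}\iff x_i(b)\le y_i(c)\ \text{ for } i=1,\dots,6 .$$

*Proof.* Let $r_1$ number the letters $1,\dots,\ell$ from left to right. Let $r_2$ do the same after the operands of every union have been swapped. In both numberings, the letters of a subexpression form an interval, and every pair produced by (C) is strictly increasing.

With $\min\emptyset=\ell+1$ and $\max\emptyset=0$, consider the six inequalities

$$r_1(c)\le\max r_1(\mathrm{Fol}(b)),\qquad \min r_1(\mathrm{Pre}(c))\le r_1(b),\tag{1}$$

$$\min r_j(\mathrm{Fol}(b))\le r_j(c),\qquad r_j(b)\le\max r_j(\mathrm{Pre}(c))\qquad(j=1,2).\tag{2}$$

They have the required form once each side in (1) is subtracted from $\ell+1$. Lemma 1 yields all the minima and maxima in linear time. The inequalities clearly hold if $(b,c)\in\mathrm{Fol}$. Conversely, assume that they hold.

*Case 1: the smallest subexpression containing $b$ and $c$ is $u\cdot v$, with $b$ in $u$ and $c$ in $v$.* By (1), $b$ has a follower outside $u$. Whether this comes from (C) or (I), $b$ is last in a subexpression containing $u$. Heredity gives $b\in\mathrm{Last}(u)$. Symmetrically, $c\in\mathrm{First}(v)$. Hence (C) applies.

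*Case 2: otherwise.* Then $b=c$, or the smallest subexpression containing both is a union, or it is a concatenation with $c$ on the left. In each case $r_j(c)\le r_j(b)$ for some $j$.

By (2), $b$ has a follower $c'$ with $r_j(c')\le r_j(c)\le r_j(b)$. The pair $(b,c')$ is not increasing, so it comes from some $u^+$ with $b\in\mathrm{Last}(u)$. As the letters of $u$ form an interval, $u$ contains $c$. In the same way, (2) gives some $v^+$ such that $c\in\mathrm{First}(v)$ and $v$ contains $b$.

The subexpressions $u$ and $v$ are nested. By heredity, $b$ is last and $c$ is first in the smaller one. Hence (I) applies. ∎

For letters absent from $e$, put $x_i=\ell+2$ and $y_i=-1$. The equivalence then holds for all pairs of letters. For nonempty sets $B$ and $C$ we obtain

$$B\times C\subseteq\mathrm{Fol}\iff \max x_i(B)\le\min y_i(C)\ \text{ for } i=1,\dots,6.\tag{3}$$

From now on, $\Sigma_a$ denotes the set of letters of $\bar e_a$. When $e_a$ is single-occurrence, $\mathrm{Fol}_a$ denotes the follow relation of $\bar e_a$.

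## 2. Tree Automata

Write $t@t'$ for the tree obtained by adding $t'$ as the last child of the root of $t$. A *stepwise tree automaton* [Carme et al., 2004] evaluates trees bottom-up by rules $a\to q$, rules $p@q\to r$, and $\epsilon$-rules $p\to q$. It accepts the trees that evaluate to a final state. Its size counts states and rules. It is *deterministic* if it has no $\epsilon$-rule and no two rules with the same left side.

We first eliminate the root condition. Add a label $\top$ whose content model is the root label of $D$. Add a rule $\top\to q_\top$ and, for every final state $q$, a rule $q_\top@q\to q_f$. Make the fresh state $q_f$ the only final state. Inclusion now holds exactly when every node of every accepted tree satisfies its content model. Let $m=|A|$ and $n=|D|$ after this change.

A rule is *useful* if it occurs in an accepting run. Useful rules are found in time $O(m)$ by the usual bottom-up and top-down propagations.

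**Definition.** The *sibling grammar* of $A$ has the productions $U_\triangleright::={\triangleright}$ and $X_{q_f}::={\triangleleft}$, and the following productions for each useful rule.

| rule | productions |
|---|---|
| $a\to q$ | $U_q::=a,\quad S_a::=U_\triangleright X_q$ |
| $p@q\to r$ | $U_r::=U_p,\quad X_p::=U_qX_r,\quad X_q::={\triangleleft}$ |
| $p\to q$ | $U_q::=U_p,\quad X_p::=X_q$ |

Informally, $U_q$ generates the root labels of trees in state $q$, and $X_q$ generates the labels of the children that may still be added to such a tree.

The grammar has size $O(m)$. Its productions have the forms $X::=b$, $X::=Y$ and $X::=YZ$. In the last form, $Y$ generates only single letters.

**Lemma 3.** *Every variable on a right side generates some word. Moreover, $L(S_a)$ consists of the words ${\triangleright}w{\triangleleft}$ such that $w$ is spelled by the children of an $a$-node in an accepted tree.*

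*Proof.* Consider the rules that an accepting run applies at one node. Read backwards, they derive the node's label from $U_q$, for each state $q$ visited there. Read forwards, they derive the labels of the remaining children from $X_q$. This derivation ends with $\triangleleft$, since the last state is $q_f$ or the right argument of a useful rule. This proves the first claim and one inclusion of the second.

Conversely, a derivation of $b$ from $U_q$ gives a tree with root label $b$ that evaluates to $q$, because the arguments of useful rules are reached by trees. So a derivation of ${\triangleright}b_1\cdots b_j{\triangleleft}$ from $S_a$ gives a tree $t=a(t_1,\dots,t_j)$ with child labels $b_1,\dots,b_j$. It evaluates to a state $q$ for which $X_q::={\triangleleft}$ is a production. If $q=q_f$, then $t$ is accepted. Otherwise $q$ is the right argument of a useful rule, and $t$ can replace that argument in an accepting run. ∎

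Thus $L(A)\subseteq L(D)$ if and only if $L(S_a)\subseteq L(\bar e_a)$ for all $a$.

We use two graphs on the variables. A production $X::=Y$ gives an edge from $X$ to $Y$ in both. A production $X::=YZ$ gives an edge from $X$ to $Y$ in the *head graph* and from $X$ to $Z$ in the *tail graph*.

Let $F(X)$ be the set of first letters of words in $L(X)$, and let $\mathrm{Adj}(X)$ be the set of their factors of length two. By Lemma 3:

- $F(X)$ consists of the letters $b$ of productions $X'::=b$ with $X'$ reachable from $X$ in the head graph;
- $\mathrm{Adj}(X)$ is the union of $F(Y)\times F(Z)$ over the productions $X'::=YZ$ with $X'$ reachable from $X$ in the tail graph. All these sets $F(Y)$ and $F(Z)$ are nonempty.

If $e_a$ is single-occurrence, the Glushkov construction gives

$$L(S_a)\subseteq L(\bar e_a)\iff\mathrm{Adj}(S_a)\subseteq\mathrm{Fol}_a.\tag{4}$$

## 3. Inclusion Checking

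### One Content Model

**Proposition 4.** *After a single initialization in time $O(|\Sigma|)$, condition (4) can be checked for any one label $a$ in time $O(m+|e_a|)$.*

*Proof.* Store the vectors of Lemma 2 for $\bar e_a$ in an array indexed by letters, and erase them after use. Fix a coordinate $i$. Bucket-sort the productions $X::=b$ by decreasing $x_i(b)$. From each in turn, search the head graph backwards, never revisiting a variable. The first search that reaches $X$ determines $\max x_i(F(X))$. Compute $\min y_i(F(X))$ likewise.

Finally, search the tail graph from $S_a$, and apply (3) to $F(Y)\times F(Z)$ for each production $X::=YZ$ encountered. ∎

### Many Small Content Models

To treat many labels together, we use the least-descendant search of [Cohen, 1997].

**Lemma 5.** *Consider a digraph of size $O(m)$ and a list of $J$ pairs (vertex, item), sorted by item. Let $R(v)$ be the set of items attached to vertices reachable from $v$. For $K\ge1$, the $\min(K,|R(v)|)$ smallest items of every $R(v)$ can be computed in total time $O(Km+J)$.*

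*Proof.* Process the items in increasing order. For each, search backwards from the vertices carrying it and append it to the lists of the visited vertices. Do not enter a vertex whose list already contains this item or has $K$ items.

Suppose that the lists are correct before some round and that the list of $v$ is not full. Then no vertex $w$ reachable from $v$ has a full list, since $R(w)\subseteq R(v)$. So the search reaches $v$ whenever it should. The incoming edges of a vertex are scanned only when its list grows, hence at most $K$ times. ∎

### Algorithm

Let $\theta=\lceil n^{1/3}\rceil$. Call a label $a$ *small* if $|\Sigma_a|\le\theta$, and *large* otherwise. This is a degree splitting in the style of [Alon et al., 1997].

Let $F'(X)$ be $F(X)$ cut down to its $\theta+1$ smallest letters. Define $\mathrm{Adj}'$ by the same union as $\mathrm{Adj}$, with $F'$ in place of $F$. Let $\mathrm{Adj}''(X)$ be $\mathrm{Adj}'(X)$ cut down to its $\theta^2+1$ smallest pairs.

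```
Included(A, D)
// input: a stepwise automaton A, a single-occurrence DTD D
build the sibling grammar of A
for each large label a do
    if Adj(S_a) ⊄ Fol_a then return false     // Proposition 4
compute F', then Adj''                         // Lemma 5, twice
for each small label a do
    if Adj''(S_a) ⊄ Fol_a then return false   // Lemma 2, pair by pair
return true
```

**Theorem 1.** *For a stepwise automaton $A$, possibly nondeterministic and with $\epsilon$-rules, and a DTD $D$ over $\Sigma$, inclusion $L(A)\subseteq L(D)$ is decidable in deterministic time*

1. *$O(|A|\min(|\Sigma|,|D|^{2/3})+|D|)$ if $D$ is single-occurrence;*
2. *$O(|A|\,|D|)$ if $D$ is deterministic.*

*Proof of 1.* Applying Proposition 4 to every label costs $O(m|\Sigma|+n)$. We show that the algorithm above is correct and costs $O(mn^{2/3}+n)$.

Since $\mathrm{Adj}''\subseteq\mathrm{Adj}'\subseteq\mathrm{Adj}$, the answer false is always correct. Now let $a$ be small, with $\mathrm{Adj}''(S_a)\subseteq\mathrm{Fol}_a$. This set has at most $\theta^2$ pairs, so it was not cut and equals $\mathrm{Adj}'(S_a)$.

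Every product $F'(Y)\times F'(Z)$ contributing to it therefore lies in $\Sigma_a\times\Sigma_a$. Both factors are nonempty, so both have at most $\theta$ letters, and neither was cut. Hence $\mathrm{Adj}(S_a)=\mathrm{Adj}'(S_a)\subseteq\mathrm{Fol}_a$, and the answer true is correct by (4).

There are $O(n/\theta)$ large labels, which cost $O(mn/\theta+n)$ together. The second use of Lemma 5 has $K=\theta^2+1$ and $J=O(m\theta^2)$, and its input is radix-sorted in time $O(J+|\Sigma|)$. The first use is cheaper. The last loop costs $O(n)$ plus the total length of the lists. The sum is $O(mn/\theta+m\theta^2+n)=O(mn^{2/3}+n)$.

*Proof of 2.* Compute all sets $F(X)$ as bit vectors in time $O(m|\Sigma|)$. Fix $a$, and consider pairs $(X,\pi)$, where $\pi$ is a position of $\bar e_a$. The initial pairs are $(X_q,\triangleright)$ for the productions $S_a::=U_\triangleright X_q$. From $(X,\pi)$ one may move

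- to $(Y,\pi)$, for a production $X::=Y$;
- to $(Z,\pi')$, for a production $X::=YZ$ and a position $\pi'\in\mathrm{Fol}(\pi)$ whose letter is in $F(Y)$.

Thus $(X,\pi)$ is reachable exactly when $S_a$ derives some ${\triangleright}wX$ such that reading ${\triangleright}w$ leads to $\pi$. By determinism, a word of $L(S_a)$ is rejected exactly when its unique run blocks. So inclusion fails for $a$ exactly when, for some reachable $(X,\pi)$, a letter of $F(X)$ labels no position of $\mathrm{Fol}(\pi)$.

To find the reachable pairs, give each production $X::=YZ$ a copy of the circuit of Lemma 1, with edges from gates to their arguments. Link $(X,\pi)$ to the gate for $\mathrm{Fol}(\pi)$. Link the singleton $\{\pi'\}$ to $(Z,\pi')$ if its letter is in $F(Y)$. The resulting graph has size $O(m|e_a|)$, and one search suffices.

To detect failure at $X$, give weight 1 to the positions with letters in $F(X)$ and weight 0 to the others. Evaluate the circuit with addition. Its unions are disjoint and the letters in $\mathrm{Fol}(\pi)$ are distinct. So $(X,\pi)$ fails exactly when the weight of $\mathrm{Fol}(\pi)$ is less than $|F(X)|$. This costs $O(|e_a|)$ per variable. Summing over $a$ gives $O(mn)$. ∎

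**Corollary.** *Inclusion of a word automaton $B$ with $\epsilon$-transitions in a single-occurrence expression $e$ is decidable in time $O(|B|+|e|)$.*

*Proof.* Turn $B$ into a stepwise automaton for the trees $a(b_1,\dots,b_j)$ with $b_1\cdots b_j\in L(B)$, where $a$ is fresh. Apply Proposition 4 with $e_a=e$. ∎

## 4. Hard Instances

The algorithm is balanced when there are $\theta^2$ content models with $\theta$ letters each. We now show that such a DTD can ask $\theta^2$ separate reachability questions about the same automaton.

**Definition.** An *exclusion code* of order $M$ over an alphabet $\Gamma$ consists of nonempty words $w_1,\dots,w_M$ and deterministic expressions $f_1,\dots,f_M$ such that $w_j\in L(f_i)$ if and only if $j\ne i$.

For example, $b_2^?\,c_1^?\,b_1^?\,c_2^?$ accepts $b_1c_2$, $b_2c_1$ and $b_2c_2$, and rejects $b_1c_1$. Below, a set of letters inside an expression stands for the union of its members.

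**Lemma 6.** *For every $M\ge2$ there are exclusion codes of order $M$ with*

1. *words of length two and single-occurrence expressions of size $O(\sqrt M)$, over $O(\sqrt M)$ letters;*
2. *words and two-occurrence expressions of size $O(\log M)$, over $O(\log M)$ letters.*

*Proof.* For 1, take disjoint alphabets $B$ and $C$ of size $\lceil\sqrt M\rceil$ and $M$ distinct words of $BC$. To the word $w_i=bc$ assign

$$f_i=(B\setminus\{b\})^?\cdot c^?\cdot b^?\cdot(C\setminus\{c\})^? .$$

A word $b'c'\in BC$ is accepted exactly when the factor containing $b'$ precedes the factor containing $c'$. This fails only for $bc$.

For 2, let $\emptyset\ne u\subsetneq\Gamma$ and put

$$g_u=(\Gamma\setminus u)^*\cdot u\cdot\Gamma^* .\tag{5}$$

This expression is deterministic and two-occurrence. It accepts the words containing a letter of $u$. Take $\Gamma=\{1,\dots,\lceil\log_2M\rceil\}\times\{0,1\}$, and let $v_i$ consist of the pairs ($j$, $j$-th bit of $i-1$). Let $w_i$ list $v_i$, and put $f_i=g_{\Gamma\setminus v_i}$. Then $f_i$ rejects $w_j$ exactly when $v_j\subseteq v_i$, that is, when $j=i$. ∎

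**Proposition 7.** *Let $G$ be an acyclic digraph, and let $|G|$ count its vertices and edges. Let $(s_i,t_i)$, for $1\le i\le M$, be pairs of vertices with distinct $t_i$. One can build a deterministic stepwise automaton $A$ and a nonrecursive DTD $D$ over $O(M)$ labels such that*

$$L(A)\not\subseteq L(D)\iff s_i\text{ reaches }t_i\text{ for some }i.$$

*The construction takes time linear in its output, and $A$ accepts finitely many trees, all of height two. One may choose either*

1. *$D$ single-occurrence, with $|A|=O(|G|)$ and $|D|=O(M^{3/2})$; or*
2. *$D$ deterministic and two-occurrence, with $|A|=O(|G|+M\log 2M)$ and $|D|=O(M\log 2M)$.*

*Each edge of $G$ corresponds to one rule of $A$, and the equivalence survives deleting any edges together with their rules.*

*Proof.* Take $M$ words and expressions from a code of Lemma 6, and two further letters $0$ and $1$. The DTD is

$$\mathit{root}\to a_1+\dots+a_M,\qquad a_i\to(0+1)^*\cdot f_i,\qquad b\to\epsilon\quad(b\in\Gamma\cup\{0,1\}).$$

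We first build a deterministic word automaton whose states include the vertices of $G$. A vertex $v$ with successors $v'_1,\dots,v'_d$ gets states $v=v_1,\dots,v_d$. Its transitions are $v_j\xrightarrow{0}v_{j+1}$ for $j<d$ and $v_j\xrightarrow{1}v'_j$ for $j\le d$. The latter represent the edges. From each $t_j$, add a fresh path reading $w_j$ and ending in a common state $q_{\mathrm{end}}$.

The tree automaton has the following rules:

- $b\to q_b$ for each $b\in\Gamma\cup\{0,1\}$;
- $p@q_b\to p'$ for each transition $p\xrightarrow{b}p'$;
- $a_i\to s_i$ for each $i$;
- $\mathit{root}\to q_{\mathrm{root}}$ and $q_{\mathrm{root}}@q_{\mathrm{end}}\to q_{\mathrm{acc}}$, where $q_{\mathrm{acc}}$ is the final state.

It is deterministic. It accepts exactly the trees $\mathit{root}(a_i(z\,w_j))$ in which $z\in\{0,1\}^*$ encodes a path from $s_i$ to $t_j$. Such a tree is invalid exactly when $i=j$. The same description holds after edges and their rules are deleted. ∎

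## 5. Conditional Lower Bounds

We use two standard hypotheses.

- **$k$-Cycle** [Ancona et al., 2019]. For every $\delta>0$ there is a $k$ such that directed $k$-cycles cannot be detected in time $O(m^{2-\delta})$ in graphs with $m$ edges.
- **Orthogonal Vectors.** Given two lists of $m$ subsets of a $d$-element set, one cannot decide in time $m^{2-\delta}d^{O(1)}$, for any $\delta>0$, whether a set of the first list is disjoint from a set of the second. This follows from the Strong Exponential Time Hypothesis [Williams, 2005].

**Theorem 2.** *Fix $0<\mu\le1$ and $\eta>0$. No algorithm decides $L(A)\subseteq L(D)$ in time $O(N^{1+\mu-\eta})$ for deterministic stepwise automata with $|A|\le N$ that accept only trees of height two, in either of the following cases:*

1. *under the $k$-Cycle Hypothesis, for single-occurrence DTDs with $|\Sigma|\le N^\mu$ and $|D|\le N^{3\mu/2}$;*
2. *under the Orthogonal Vectors Hypothesis, for deterministic two-occurrence DTDs with $|D|\le N^\mu$.*

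Theorem 1 solves both classes in time $O(N^{1+\mu})$. For inputs of total size $N$, the choices $\mu=2/3$ and $\mu=1$ give the exponents $5/3$ and $2$, respectively.

*Proof of 1.* Suppose such an algorithm exists, and fix any $k$. Color-coding [Alon et al., 1995] reduces $k$-cycle detection to $O_k(\log m)$ instances whose vertices are partitioned into $V_0,\dots,V_{k-1}$, with all edges going from some $V_i$ to $V_{(i+1)\bmod k}$.

In such an instance, remove isolated vertices. Split each $v\in V_0$ into a source $s_v$ carrying its outgoing edges and a sink $t_v$ carrying its incoming edges. The result is acyclic, and there was a $k$-cycle exactly when some $s_v$ reaches $t_v$.

Divide these pairs into $O(m^{1-\mu})$ groups of size at most $\lceil m^\mu\rceil$. Apply Proposition 7(1) to each group. Each instance is built in time $O(m+m^{3\mu/2})$ and meets the size conditions for some $N=O(m)$. The total time is

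$$O_k\big((m^{2-\eta}+m^{2-\mu}+m^{1+\mu/2})\log m\big).$$

This is $O_k(m^{2-\delta})$ for $\delta=\frac12\min(\eta,\mu,\frac12)$. Since $\delta$ does not depend on $k$, the hypothesis fails.

*Proof of 2.* Let $\mathcal U$ and $\mathcal V$ be lists of $m$ subsets of a $d$-element set $\Gamma$. An empty set makes the problem trivial. After adding an unused element to $\Gamma$, we may therefore assume that all sets are nonempty and proper.

Divide $\mathcal U$ into $O(m^{1-\mu})$ groups of size at most $\lceil m^\mu\rceil$. For one group, let the content model of the root be the union of labels $a_u$, one for each $u$ in the group. Give $a_u$ the content model $g_u$ of (5), and each letter of $\Gamma$ the content model $\epsilon$.

Build the prefix tree of the words listing the sets of $\mathcal V$, and start every $a_u$ in its initial state. As in Proposition 7, this gives a deterministic automaton of size $O(md)$ for all trees $\mathit{root}(a_u(w))$ where $w$ lists some $v\in\mathcal V$. Such a tree is invalid exactly when $u\cap v=\emptyset$.

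The DTD has size $O(m^\mu d)$, so the size conditions hold for some $N=m\,d^{O(1)}$. The total time is $(m^{2-\eta}+m^{2-\mu})\,d^{O(1)}$, contrary to the hypothesis. ∎

## 6. Unconditional Lower Bounds

Adding rules to an automaton never repairs an inclusion failure. The test of [Champavère et al., 2009] exploits this: it explores the product automaton by ground Datalog inference, and resumes when $\epsilon$-rules are added. We now bound all tests that consist solely of monotone inference, even if they propagate numbers.

### Monotone Programs

**Definition.** A *monotone program* of *height* $H$ has variables ranging over $\{0,\dots,H\}$, among them Boolean inputs and one output. Its clauses have the form

$$z\ge f(z_1,z_2),$$

where $z$ is not an input and $f:\{0,\dots,H\}^2\to\{0,\dots,H\}$ is any nondecreasing function. Recursion is allowed. The program accepts an input if the output is positive in the least solution. Its *size* is its number of clauses.

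Ground Datalog is the case $H=1$, after long clause bodies are split. Without recursion, these programs are the monotone real circuits of [Pudlák, 1997] over a bounded range.

**Definition.** A program *checks* $(A,D)$ if it has one input for each rule of $A$, and accepts a set of rules exactly when $A$ restricted to these rules accepts a tree outside $L(D)$.

Informally, the schema and the candidate rules are known in advance and may be preprocessed at no cost. The program must signal failure as the rules are switched on.

### Cliques

The next lemma is known for Boolean monotone circuits [Razborov, 1985; Alon & Boppana, 1987]. We adapt their approximation argument to recursion and numerical values.

A *sunflower* is a family of distinct sets whose pairwise intersections all equal one set, its *core*. Any family of more than $j!\,r^j$ sets of size $j$ contains a sunflower of $r$ sets [Erdős & Rado, 1960].

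**Lemma 8.** *Fix $k\ge3$ and $c$. A monotone program of height at most $\nu^c$ that decides from the edges of a $\nu$-vertex graph whether it has a $k$-clique has size $\Omega(\nu^k/\log^k\nu)$.*

*Proof.* We may assume that the program has at most $\nu^k$ clauses and $O(\nu^k)$ variables. Call a vertex set *short* if it has fewer than $k$ elements. Put $r=\lceil C\log\nu\rceil\ge2$, for a constant $C$ chosen below.

For variables $z$ and short sets $W$, let $\mathrm{val}(z,W)$ be the least function into $\{0,\dots,H\}$ satisfying:

- **(a)** $\mathrm{val}(z,\{u,v\})\ge1$ if $z$ is the input for the edge $uv$;
- **(b)** $\mathrm{val}(z,W')\ge\mathrm{val}(z,W)$ if $W\subseteq W'$;
- **(c)** $\mathrm{val}(z,W)\ge f(\mathrm{val}(z_1,W),\mathrm{val}(z_2,W))$ for each clause $z\ge f(z_1,z_2)$;
- **(d)** $\mathrm{val}(z,W)\ge\min_i\mathrm{val}(z,W_i)$ for each sunflower of short sets $W_1,\dots,W_r$ with core $W$.

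This function is reached from zero by repeatedly raising the left side of a violated inequality to its right side. Fix one such sequence of steps. Its length is at most some $T=\nu^{O(1)}$ that does not depend on $C$.

*The output has value zero on every short set.* Color the vertices independently and uniformly with $k-1$ colors, and join vertices of different colors. The resulting graph has no $k$-clique. Call a set *rainbow* if its colors are distinct. Every short set is rainbow with probability at least $p=k^{-k}$.

Call a step of type (d) *bad* if $W$ is rainbow and no $W_i$ is. Given a rainbow coloring of $W$, the sets $W_i$ are rainbow independently, each with probability at least $p$. So the probability that some step is bad is at most $T(1-p)^r$. Choose $C$ so that this is less than $p$.

If no step is bad, then for every rainbow short set $W$, $\mathrm{val}(z,W)$ is at most the value of $z$ on the colored graph. This follows by induction on the steps: a rainbow pair is an edge, subsets of rainbow sets are rainbow, clause functions are monotone, and a step (d) with rainbow core has a rainbow $W_i$.

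For any fixed short $W$, some coloring makes $W$ rainbow and no step bad. The program rejects that graph, so $\mathrm{val}(\mathrm{output},W)=0$.

*Few sets matter for each variable.* Call $W$ *essential* for $z$ if every proper subset of $W$ has a smaller value for $z$. No $r$ essential sets of equal size form a sunflower. Indeed, the core would be a proper subset of each, and by (d) the set of least value would not be essential. Hence, for any set $I$, at most $j!\,r^j$ essential sets of size $|I|+j$ contain $I$.

*Each clique is charged to a clause.* For a $k$-element set $K$, put $v_K(z)=\max_{W\subsetneq K}\mathrm{val}(z,W)$. This assignment is positive on the edges inside $K$ and zero on the output. If it satisfied every clause, it would dominate the least solution for the clique on $K$, whose output is positive. So for some clause,

$$v_K(z)<f(v_K(z_1),v_K(z_2)).$$

Choose inclusion-minimal sets $W_1,W_2\subsetneq K$ attaining $v_K(z_1)$ and $v_K(z_2)$. They are essential for $z_1$ and $z_2$. If $W_1\cup W_2$ were a proper subset of $K$, then (b) and (c) would contradict the inequality. Hence $K=W_1\cup W_2$.

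Fix the clause and $j=|W_1|$. There are at most $j!\,r^j$ choices for $W_1$, then at most $2^k$ for $W_1\cap W_2$, and then at most $(k-j)!\,r^{k-j}$ for $W_2$. Each clause is thus charged by $O(r^k)$ of the $\binom\nu k$ sets $K$. ∎

### Matching Bounds

**Theorem 3.**

1. *Every pair $(A,D)$ with $D$ single-occurrence is checked by a monotone program of height $O(|D|)$ and size $O(|A|\min(|\Sigma|,|D|^{2/3})\log(2|\Sigma|))$.*
2. *Fix a constant $c$ and integers $1\le\gamma<\alpha$, and let $\mu=\gamma/\alpha$. For all large $N$ there are a deterministic $A$ and a single-occurrence $D$, with $|A|\le N$, $|\Sigma|\le N^\mu$ and $|D|\le N^{3\mu/2}$, for which every checking program of height at most $N^c$ has size $\Omega(N^{1+\mu}/\log^{\alpha+\gamma}N)$.*
3. *The bound in 2 also holds, up to polylogarithmic factors, for deterministic two-occurrence DTDs with $|D|\le N^\mu$.*

With $\alpha=3$ and $\gamma=2$, parts 1 and 2 give the bounds $O(N^{5/3}\log N)$ and $\Omega(N^{5/3}/\log^5N)$.

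*Proof of 1.* Usefulness of rules is defined by $O(m)$ ground Datalog clauses. Write down the productions for all rules of $A$. Below, every use of a production is guarded by the usefulness of its rule. Guarding is monotone: it passes a value on if the guard is positive, and returns zero otherwise.

Proposition 4 takes $O(m)$ clauses per label $a$. Let $\ell=|\Sigma_a|$. For each coordinate $i$, propagate along the head graph the quantities

$$P(X)=1+\max x_i(F(X)),\qquad Q(X)=\ell+2-\min y_i(F(X)),$$

with value zero when $F(X)$ is empty. Both are maxima of constants and lie in $\{0,\dots,\ell+3\}$. A production $X::=YZ$ violates (3) in coordinate $i$ exactly when $P(Y)+Q(Z)>\ell+3$. This test is monotone, and so is reachability from $S_a$ in the tail graph.

Doing this for all labels gives size $O(m|\Sigma|)$. Doing it only for the large labels costs $O(mn/\theta)$.

For small labels we replace truncation by hashing. Let $h$ be a random map from letters to $\{1,\dots,4\theta\}$. Fix a small label $a$ and a pair $(b,b')\notin\mathrm{Fol}_a$. With probability at least $1/2$, neither $b$ nor $b'$ collides with a different letter of $\Sigma_a$. In that case $(h(b),h(b'))\notin h(\mathrm{Fol}_a)$. By a union bound, some family of $O(\log(2|\Sigma|))$ maps contains such an $h$ for every triple $(a,b,b')$.

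It follows that $\mathrm{Adj}(S_a)\not\subseteq\mathrm{Fol}_a$ exactly when $h(\mathrm{Adj}(S_a))\not\subseteq h(\mathrm{Fol}_a)$ for some $h$ in the family. For each $h$, use one Boolean variable per possible member of $h(F(X))$ and of $h(\mathrm{Adj}(X))$. The descriptions in Section 2 define these variables by $O(m\theta^2)$ Datalog clauses. At most $m$ labels occur in $A$, so another $O(m\theta^2)$ clauses trigger the output on the pairs outside $h(\mathrm{Fol}_a)$.

*Proof of 2.* Let $k=\alpha+\gamma$. We use the sliding windows of [Lincoln et al., 2018]. The graph $G$ has layers $0,\dots,2\gamma+1$, each a copy of $\{1,\dots,\nu\}^{\alpha-1}$. Between consecutive layers it has a *window edge* from $(u_1,\dots,u_{\alpha-1})$ to $(u_2,\dots,u_\alpha)$ whenever $u_1,\dots,u_\alpha$ are distinct.

For each $z\in\{1,\dots,\nu\}^\gamma$, add a source $s_z$ with edges to the first-layer tuples that begin with $z$. Add also a sink $t_z$ with edges from the last-layer tuples that end with $z$. Then $|G|=O(\nu^\alpha)$, and there are $M=\nu^\gamma$ pairs $(s_z,t_z)$.

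Given an undirected graph on $\{1,\dots,\nu\}$, keep a window edge exactly when its $\alpha$ entries form a clique. A path from some $s_z$ to $t_z$ is then a sequence $u_1,\dots,u_{k+\gamma}$ in which $u_{k+i}=u_i$ for $i\le\gamma$ and any $\alpha$ consecutive entries form a clique.

Every $k$-clique gives such a sequence. Conversely, take such a sequence and let $1\le i<j\le k$. If $j-i<\alpha$, then $u_i$ and $u_j$ share a window. Otherwise $i\le\gamma$ and $0<(k+i)-j\le\gamma<\alpha$, so $u_j$ shares a window with $u_{k+i}=u_i$. Hence $u_1,\dots,u_k$ form a $k$-clique.

Apply Proposition 7(1) to $G$, and consider a program that checks the resulting pair $(A,D)$. Replace the input for each window edge by the conjunction of the corresponding $\binom\alpha2$ edge variables, and set all other inputs to 1. This adds $O(\nu^\alpha)$ clauses and gives a program for $k$-clique. By Lemma 8, and since $k>\alpha$, the original program has size $\Omega(\nu^k/\log^k\nu)$. Taking $\nu$ to be a small enough constant multiple of $N^{1/\alpha}$, rounded down, meets all size conditions.

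*Proof of 3.* Use Proposition 7(2) instead, with $\nu=\Theta(N^{1/\alpha}/\log N)$. ∎

In Proposition 7, an edge from $v$ to $v'$ can equally be represented by the $\epsilon$-rule $v\to v'$, at the price of determinism of $A$. The lower bounds therefore also hold for programs whose only inputs are $\epsilon$-rules to be added.

## Summary

The alphabet factor in $O(|A|\,|\Sigma|\,|D|)$ can always be removed. For single-occurrence DTDs, the factor $|D|$ can be reduced further to $|D|^{2/3}$, apart from the time to read $D$.

The same count explains the algorithm and the obstacle. A content model with $\theta$ letters permits at most $\theta^2$ adjacent pairs, and it can single out any one of $\Omega(\theta^2)$ pairs as forbidden. A DTD of size $O(\theta^3)$ can thus pose $\theta^2$ reachability questions. The resulting exponent $5/3$ is tight under the $k$-Cycle Hypothesis, and unconditionally for monotone programs of polynomial height. Under the Orthogonal Vectors Hypothesis, a second occurrence raises it to $2$.

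## Perspectives

- The program of Theorem 3(1) propagates numbers for large content models. Can Boolean ground Datalog reach the same exponent?
- Our hard automata share states between parent labels. What is the exact exponent for hedge automata, where each rule has its own horizontal automaton?
- Does Proposition 4 extend to single-occurrence content models with restricted counting or interleaving?

## References

- N. Alon, R. Boppana (1987). The monotone circuit complexity of Boolean functions. *Combinatorica* 7.
- N. Alon, R. Yuster, U. Zwick (1995). Color-coding. *J. ACM* 42.
- N. Alon, R. Yuster, U. Zwick (1997). Finding and counting given length cycles. *Algorithmica* 17.
- B. Ancona, M. Henzinger, L. Roditty, V. Vassilevska Williams, N. Wein (2019). Algorithms and hardness for diameter in dynamic graphs. *ICALP*. arXiv:1811.12527.
- A. Backurs, P. Indyk (2016). Which regular expression patterns are hard to match? *FOCS*.
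- G. Berry, R. Sethi (1986). From regular expressions to deterministic automata. *Theoret. Comput. Sci.* 48.
- G. J. Bex, F. Neven, T. Schwentick, K. Tuyls (2006). Inference of concise DTDs from XML data. *VLDB*.
- A. Brüggemann-Klein (1993). Regular expressions into finite automata. *Theoret. Comput. Sci.* 120.
- J. Carme, J. Niehren, M. Tommasi (2004). Querying unranked trees with stepwise tree automata. *RTA*.
- J. Champavère (2010). *Schema-Guided Query Induction*. Ph.D. defense, Université Lille 1.
- J. Champavère, R. Gilleron, A. Lemay, J. Niehren (2009). Efficient inclusion checking for deterministic tree automata and XML Schemas. *Inform. and Comput.* 207.
- E. Cohen (1997). Size-estimation framework with applications to transitive closure and reachability. *J. Comput. System Sci.* 55.
- D. Colazzo, G. Ghelli, L. Pardini, C. Sartiani (2013). Almost-linear inclusion for XML regular expression types. *ACM Trans. Database Syst.* 38.
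- P. Erdős, R. Rado (1960). Intersection theorems for systems of sets. *J. London Math. Soc.* 35.
- B. Groz, S. Maneth (2017). Efficient testing and matching of deterministic regular expressions. *J. Comput. System Sci.* 89.
- A. Lincoln, V. Vassilevska Williams, R. Williams (2018). Tight hardness for shortest cycles and paths in sparse graphs. *SODA*. arXiv:1712.08147.
- W. Martens, F. Neven, T. Schwentick (2009). Complexity of decision problems for XML schemas and chain regular expressions. *SIAM J. Comput.* 39.
- P. Pudlák (1997). Lower bounds for resolution and cutting plane proofs and monotone computations. *J. Symbolic Logic* 62.
- A. Razborov (1985). Lower bounds on the monotone complexity of some Boolean functions. *Dokl. Akad. Nauk SSSR* 281.
- R. Williams (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.* 348.
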